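# CONTINUOUS MODELS FOR STRICTLY ARBITRAGE-FREE S&P 500/VIX MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyon proved that two S&P 500 (SPX) smiles and one VIX smile are free of joint arbitrage if and only if a discrete-time model fits them. We carry this theorem over to the whole SPX surface and to models without jumps. We assume that the surface is generated by a local volatility that is bounded, bounded away from zero, and Hölder continuous in the log-spot. A VIX smile $\mu_V$ is then jointly arbitrage-free with the surface if and only if, for every $\varepsilon\in(0,1]$, some Itô model fits all the SPX smiles and has VIX smile exactly $(1-\varepsilon)\mu_V+\varepsilon\lambda$. Here $\lambda$ is the VIX smile of the local volatility model, or a small explicit smoothing of it. Hence an Itô model fits $\mu_V$ itself whenever the market stays arbitrage-free after a small move of $\mu_V$ away from $\lambda$. We call such a market strictly arbitrage-free.

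Some strictness is needed: we build an arbitrage-free market, with an almost flat SPX surface, that no continuous model fits. For any finite calendar of VIX maturities, we also show that finitely many VIX quotes in the relative interior of the no-arbitrage region are fitted exactly by an Itô model, together with the whole surface.

## 1. Introduction

Whether the SPX must jump for SPX and VIX options to be priced consistently is a central question in the joint calibration problem. Guyon [9, 10] approached the problem in discrete time. Given the SPX smiles at $T_1$ and $T_2=T_1+30$ days and the VIX smile at $T_1$, he showed that absence of joint arbitrage is equivalent to the existence of a calibrated law for the SPX at these two dates and the VIX [9, Theorem 6]. He also pointed out that this leaves room for an arbitrage-free market that is inconsistent with every continuous model.

Later work has come closer to continuous time. Bourgey and Guyon [5] extend the discrete model by martingale interpolation. This retains the smiles used in the calibration, but does not prescribe the SPX smiles in between. Gatheral, Jusselin and Rosenbaum [7] obtain good numerical fits with a parametric continuous model. Guo, Loeper, Obłój and Wang [8] and Zitridis [20] develop duality for calibration problems posed within classes of continuous semimartingales. Acharya et al. [2] treat several maturities in discrete time, with an arbitrage duality on finite state spaces. The constraints that the full SPX surface puts on continuous models are studied in [1, 11]. To our knowledge, no earlier result derives from a no-arbitrage condition a continuous model that fits the full SPX surface and the VIX smile.

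In this article we prove such a result. Unlike [9], it requires a regular SPX surface (Assumption 1). Under that assumption, Theorem 5 shows that every arbitrage-free VIX smile becomes the exact VIX smile of a calibrated Itô model once it is mixed with any positive amount of a fixed reference smile. In a strictly arbitrage-free market, the market smile itself is fitted, and the superreplication price of a continuous payoff of the VIX and the SPX at $T_1,T_2$ is a supremum over calibrated Itô models (Corollary 7). The mixing cannot be dispensed with in general (Theorem 13).

The natural idea is to start from a calibrated model with jumps and to apply Dupire's formula [6] conditionally on the SPX and the VIX at $T_1$. This fails, because the conditional marginals may be singular, and may jump at a date already known at $T_1$. Averaging over nearby states restores regularity but changes the VIX. Our main step is to make this change small state by state, and then to cancel it exactly without moving any SPX smile.

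Several ingredients are borrowed. The duality argument is that of [3, 9]. Fitting martingales to a flow of marginals goes back to Kellerer [14], Dupire [6] and Lowther [16], and we use Trevisan's superposition principle [19] for it. The coupling in Lemma 8 is Hobson's [12]. Keeping part of the mass at rest, as in our counterexample, is a device used in [4, 13].

Section 2 gives the setting and Section 3 the duality. Section 4 states the main theorem, which is proved in Section 5. Section 6 contains the counterexample, Section 7 treats several VIX maturities, and Section 8 concludes.

## 2. Setting and notation

Rates and dividends are zero. Fix $T_1>0$, let $\tau$ be 30 days, and put $T_2=T_1+\tau$ and $L(x)=-\frac2\tau\ln x$. The market data are the SPX smiles $(\mu_t)_{0\le t\le T_2}$ and a VIX smile $\mu_V$, which is a probability measure on $\mathbb R_{\ge0}$ with finite second moment. We write $\mathcal W_1$ for the Wasserstein distance. The following assumption holds throughout.

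**Assumption 1.** *The $\mu_t$ are the marginals of $dS_t=\sigma_{\rm loc}(t,S_t)S_t\,dW_t$ with $S_0>0$. The function $\sigma_{\rm loc}$ is Borel, $0<\underline\sigma\le\sigma_{\rm loc}\le\bar\sigma<\infty$, and $x\mapsto\sigma_{\rm loc}(t,e^x)$ is Hölder continuous uniformly in $t$.*

Since $\ln S$ has bounded drift, [17, Theorem 1.2] applies. The equation has a unique weak solution, and for some constant $C$ the density of $\ln(S_{u+h}/S_u)$ given $S_u=s$ lies between

$$C^{-1}h^{-1/2}e^{-Cx^2/h}\qquad\text{and}\qquad Ch^{-1/2}e^{-x^2/(Ch)}. \tag{2.1}$$

In particular, $S_t$ and $\ln S_t$ have moments of all orders.

**Definition 2.** *A* model *is a positive càdlàg martingale $S$ on a filtered probability space, with $S_t\sim\mu_t$ for every $t$. Its VIX is the variable $V\ge0$ given by*

$$V^2=\mathbb E\big[L(S_{T_2}/S_{T_1})\,\big|\,\mathcal F_{T_1}\big].$$

*The model is* calibrated *if $V\sim\mu_V$. It is an* Itô model *if the filtration satisfies the usual conditions and $dS_t=\sigma_tS_t\,dW_t$ for a Brownian motion $W$ and a progressively measurable $\sigma$.*

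Thus every model fits the whole SPX surface. Right-continuity of the filtration prevents an Itô model from hiding information from the VIX and releasing it immediately after $T_1$.

The local volatility model has a VIX of the form $V_{\rm loc}(S_{T_1})\in[\underline\sigma,\bar\sigma]$. For $0\le\gamma<\underline\sigma^2$, define the reference smile

$$\lambda_\gamma:=\mathrm{Law}\Big(\sqrt{V_{\rm loc}(S_{T_1})^2+\gamma U}\Big),$$

where $U$ is uniform on $[-1,1]$ and independent of $S_{T_1}$. For $\gamma>0$ it has a bounded density.

## 3. Duality

A portfolio uses a finite grid $G=\{t_1<\dots<t_k\}\subset[0,T_2]$ containing $T_1$ and $T_2$. It pays

$$\sum_iu_i(s_{t_i})+u_V(v)+H_\Delta,\qquad H_\Delta:=\sum_{i<k}\Delta_i\,(s_{t_{i+1}}-s_{t_i})+\Delta_L\,\big(L(s_{T_2}/s_{T_1})-v^2\big),$$

and costs $\sum_i\int u_i\,d\mu_{t_i}+\int u_V\,d\mu_V$. The payoffs $u_i,u_V$ are integrable. Each delta is a bounded Borel function of the variables known when it is chosen. The delta $\Delta_L$ is chosen at $T_1$, and $v$ is known from $T_1$ on.

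Let $P_f$ be the infimum of the prices of all portfolios, on all grids, that dominate $f(s_{T_1},v,s_{T_2})$ pointwise. The following is a routine extension of [3, 9].

**Theorem 3.** *Let $f$ be upper semicontinuous, with*

$$|f(s_1,v,s_2)|\le C\big(1+s_1+s_2+|L(s_1)|+|L(s_2)|+v^2\big). \tag{3.1}$$

*Then $P_f$ is the supremum of $\mathbb E[f(S_{T_1},V,S_{T_2})]$ over calibrated models, with $\sup\emptyset=-\infty$. If a calibrated model exists, the supremum is attained.*

*Proof.* In a calibrated model $\mathbb E[H_\Delta]=0$, so $P_f$ is at least the supremum.

Fix $G$. Let $\Pi_G$ be the weakly compact convex set of laws of $((S_t)_{t\in G},V)$ with the prescribed marginals. Let $\mathcal P_G$ consist of those under which $\mathbb E[H_\Delta]=0$ for all bounded continuous $\Delta$. These are the laws that satisfy the martingale and VIX conditions on the grid.

For bounded continuous $\Delta$, the function $f-H_\Delta$ is upper semicontinuous, and its absolute value is bounded by a sum of continuous integrable functions of single coordinates. So $\pi\mapsto\mathbb E^\pi[f-H_\Delta]$ is upper semicontinuous on $\Pi_G$. By Kantorovich duality [15], its maximum is the infimum of the prices of the static portfolios that dominate $f-H_\Delta$. Sion's minimax theorem gives

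$$P_f\le\inf_\Delta\max_{\pi\in\Pi_G}\mathbb E^\pi[f-H_\Delta]=\max_{\pi\in\Pi_G}\inf_\Delta\mathbb E^\pi[f-H_\Delta]=\sup_{\pi\in\mathcal P_G}\mathbb E^\pi[f].$$

Suppose $P_f>-\infty$. Take increasing grids $G_n$ with dense union $D$, and $\pi_n\in\mathcal P_{G_n}$ with $\mathbb E^{\pi_n}[f]\ge P_f$. A diagonal subsequence converges on each grid. The limit is a law of $((S_t)_{t\in D},V)$ that satisfies all the grid conditions and has $\mathbb E[f]\ge P_f$.

Since $t\mapsto\int y^2d\mu_t$ is continuous, this martingale is $L^2$-continuous. Its right limits therefore define a càdlàg extension with marginals $\mu_t$, which is positive because $S_{T_2}>0$. In the completed filtration generated by $S$ and, from $T_1$ on, by $V$, this is a calibrated model. ∎

## 4. Joint SPX/VIX arbitrage and Itô models

**Definition 4.** *An* arbitrage *is a portfolio with nonnegative payoff and negative price. We denote by $\mathcal A$ the set of VIX smiles that admit no arbitrage against the surface $(\mu_t)$.*

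Our main result is the following.

**Theorem 5.** *Under Assumption 1 there is $\gamma_0\in(0,\underline\sigma^2)$, depending only on the SPX surface and on $T_1$, such that for each $\gamma\in[0,\gamma_0]$ the following assertions are equivalent:*

*(i) $\mu_V\in\mathcal A$;*

*(ii) there exists a calibrated model;*

*(iii) for every $\varepsilon\in(0,1]$ there exists an Itô model with*

$$S_t\sim\mu_t\ \text{ for all }t\in[0,T_2],\qquad V\sim(1-\varepsilon)\mu_V+\varepsilon\lambda_\gamma .$$

*In (iii) one can take $\sigma_t=\sigma_{\rm loc}(t,S_t)$ before $T_1$ and $\sigma_t=\hat\sigma(t,S_t,S_{T_1},V)$ afterwards, where $\hat\sigma$ is Borel and is positive when $V>0$.*

**Definition 6.** *The market is* strictly arbitrage-free *if, for some $\gamma\in[0,\gamma_0]$ and $\eta>0$, the measure $\mu_V+\eta(\mu_V-\lambda_\gamma)$ is a probability measure that belongs to $\mathcal A$.*

This is a single no-arbitrage test on perturbed data. For $\mu_V\in\mathcal A$ and $0<\varepsilon<1$, the mixture in (iii) passes it. So the strictly arbitrage-free smiles are dense in $\mathcal A$ in total variation.

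**Corollary 7.** *(a) If the market is strictly arbitrage-free, there exists a calibrated Itô model. Moreover, for every continuous $f$ satisfying (3.1),*

$$P_f=\sup\big\{\mathbb E[f(S_{T_1},V,S_{T_2})]:\ \text{calibrated Itô models}\big\}.$$

*(b) Suppose that $\mu_V$ dominates a positive multiple of Lebesgue measure on a neighborhood of $[\underline\sigma,\bar\sigma]$. Suppose also that, for some $\eta>0$, the set $\mathcal A$ contains every probability measure $h\mu_V$ with $|h-1|\le\eta$ and with the same second moment as $\mu_V$. Then the market is strictly arbitrage-free.*

The second hypothesis in (b) says that small relative changes in VIX butterfly prices create no arbitrage, provided the price of $V^2$ is unchanged. The proofs are completed in Section 5.4.

## 5. Building an Itô model

### 5.1. Flows

A *flow* is a weakly right-continuous family $m=(m_t)_{T_1\le t\le T_2}$ of finite measures on $\mathbb R_{>0}$, with finite second moments, that is nondecreasing in convex order. It is a flow *from $s$* if $m_{T_1}=\delta_s$. Put

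$$C_m(t,K)=\int(y-K)_+\,m_t(dy),\qquad\Lambda(m)=\int L\,dm_{T_2}.$$

On $\mathcal O=(T_1,T_2]\times\mathbb R_{>0}$ define the two measures

$$M_m(dt,dy)=dt\,m_t(dy),\qquad\Gamma_m(dt,dK)=2\,C_m(dt,K)\,dK .$$

For $g\in C^2$ with $g''$ bounded,

$$\int g\,d(m_t-m_u)=\frac12\int_{(u,t]\times\mathbb R_{>0}}g''\,d\Gamma_m. \tag{5.1}$$

In particular $\Gamma_m$ is finite. We write $m\preceq m'$ if $m'-m$ is a flow, and we use this notation for differences of flows too. It means that $m_t\le m'_t$ for all $t$ and $\Gamma_m\le\Gamma_{m'}$.

A flow is *diffusive* if $\Gamma_m=aM_m$ for a Borel function $a$ such that $a$ and $1/a$ are locally bounded on $\mathcal O$. Finite sums of diffusive flows are diffusive. So is any flow lying between two positive multiples of a diffusive flow.

Let $\mu$ be the market flow, and let $p^s$ be the flow of the local volatility model started from $s$ at $T_1$. Both are diffusive with $a=\sigma_{\rm loc}^2y^2$, and $\mu=\int p^s\,\mu_{T_1}(ds)$. By (2.1), their measures $M$ and $\Gamma$ have Lebesgue densities that are locally bounded above and away from zero on $\mathcal O$. Hence:

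> **(D)** A flow is diffusive if it is dominated by a multiple of $\mu$ and dominates a nonzero mixture of the flows $p^s$.

We use two known results.

> **(SP)** [19, Theorem 2.5]. Let $(\rho_t)$ be a weakly continuous curve of probability measures on $\mathbb R^d$. Suppose it solves the Fokker–Planck equation of $\frac12A:\nabla^2$, where $A$ is Borel, nonnegative definite, and $\iint|A|\,d\rho_t\,dt<\infty$. Then the corresponding martingale problem has a continuous solution with marginals $\rho_t$.

> **(WP)** [18, Exercise 7.3.3]. In dimension one, the martingale problem of $\frac12a(t,y)\partial_y^2$ is well posed from every starting point if $a$ is Borel, bounded, and bounded away from zero.

**Lemma 8.** *Let $m$ be a diffusive flow of mass one, with coefficient $a$. There is a positive continuous martingale $X$ with marginals $m_t$ and $d\langle X\rangle_t=a(t,X_t)\,dt$. For any such $X$, let $\mathcal H$ be its natural filtration and $m^x_t=\mathrm{Law}(X_t\mid X_{T_1}=x)$. Then:*

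*(a) for $m_{T_1}$-a.e. $x$, $m^x$ is a diffusive flow from $x$;*

*(b) $\mathrm{Law}(X_{T_2}\mid\mathcal H_{T_1+})=m_{T_2}^{X_{T_1}}$;*

*(c) on a set of full $m_{T_1}$-measure, $x\mapsto m^x_{T_2}$ is stochastically nondecreasing, and therefore $\mathcal W_1(m^x_{T_2},m^{x'}_{T_2})=|x-x'|$.*

*Proof.* Existence follows from (5.1) and (SP). The solution is a square-integrable martingale because $\Gamma_m$ is finite. It is positive because $X_{T_2}>0$. Conditioning on $X_{T_1}$ and applying Itô's formula gives (a), with the same coefficient $a$.

Let $g(y)=\min(\max(y,k),l)$ with rational $k<l$, and let $u_n\downarrow T_1$. Put $a_n=a$ on $[u_n,T_2]\times[1/n,n]$ and $a_n=1$ elsewhere. Let $Y^x$ be the diffusion given by (WP) for $a_n$, started from $x$ at $u_n$ and stopped when it is first outside $(1/n,n)$. Set $g_n(x)=\mathbb E[g(Y^x_{T_2})]$.

For $x<x'$ in $[1/n,n]$, run two copies independently until they meet and together afterwards. By uniqueness, this couples $Y^x$ and $Y^{x'}$, with $Y^x\le Y^{x'}$. Both are bounded martingales, so $\mathbb E|Y^{x'}_{T_2}-Y^x_{T_2}|=x'-x$. Since $g_n=g$ outside $(1/n,n)$, the function $g_n$ is nondecreasing and 1-Lipschitz.

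Let $\zeta_n$ be the first time after $u_n$ at which $X$ is outside $(1/n,n)$, capped at $T_2$. Continuing $X$ after $\zeta_n$ with the coefficient $a_n$ produces a solution for $a_n$. Uniqueness then gives

$$\mathbb E[g(X_{\zeta_n})\mid\mathcal H_{u_n}]=g_n(X_{u_n}).$$

Almost surely $\zeta_n=T_2$ for large $n$, so the left side converges in $L^1$ to $\mathbb E[g(X_{T_2})\mid\mathcal H_{T_1+}]$. Along a subsequence, $g_n$ converges locally uniformly to a nondecreasing function $g_\infty$, and the right side converges to $g_\infty(X_{T_1})$. The countably many functions $g$ determine measures and the stochastic order. This proves (b) and the monotonicity in (c). The distance formula follows because $m^x_{T_2}$ has mean $x$. ∎

### 5.2. Regularization at fixed VIX

We call $\theta=(s,v)$ a *state*. The next proposition is the core of the proof. It makes conditional flows diffusive while preserving both their average and the log-contract price in each state.

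**Proposition 9.** *Let $\nu$ be a finite measure on states, and let $m^\theta$ be a Borel family of flows from $s$. Assume that*

$$\int m^\theta\,\nu(d\theta)\preceq\mu,\qquad m^\theta\succeq2\beta(\theta)\,p^s$$

*for some Borel $\beta>0$. For each $\rho>0$ there is a Borel family of diffusive flows $\hat m^\theta$ from $s$ such that $\int\hat m^\theta d\nu=\int m^\theta d\nu$ and, for $\nu$-a.e. $\theta$,*

$$\Lambda(\hat m^\theta)=\Lambda(m^\theta),\qquad\mathcal W_1(\hat m^\theta_{T_2},m^\theta_{T_2})\le\rho .$$

*Proof.* Comparing masses gives $\beta\le1/2$. Write

$$m^\theta=\beta p^s+(1-\beta)n^\theta,\qquad\nu'=(1-\beta)\nu.$$

Then $n^\theta$ is a flow from $s$, $n^\theta\succeq\beta p^s$, and $\int n^\theta d\nu'\preceq\mu$. We will smooth $n^\theta$, and use the part $\beta p^s$ to absorb the resulting error.

*Step 1: a correction common to all states.* Choose $\psi\in C_c^\infty(\mathbb R_{>0})$ with $\int L''\psi=1$. Choose a smooth $\phi$ that vanishes near $T_1$ and has $\phi(T_2)=1$. The signed family

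$$b_t(dy)=\phi(t)\psi''(y)\,dy$$

has zero mass, zero first moment, call function $\phi(t)\psi(K)$, and $\Lambda(b)=1$. It is supported in a compact subset of $\mathcal O$. By (2.1) there is a Borel function $c(s)>0$ such that

$$\pm c(s)\,b\preceq\tfrac12p^s. \tag{5.2}$$

*Step 2: blocks.* For each state, let $\delta$ be the largest reciprocal of a positive integer such that

$$6\delta\le\beta(\theta)c(s),\qquad(2+6\|\psi'\|_{L^1})\,\delta\le\rho .$$

Write $L=L_N+R_N$ with $L_N(y)=L(\max(y,1/N))$. The function $L_N$ is $(2N/\tau)$-Lipschitz, and $R_N$ is nonnegative and nonincreasing. Since $L\in L^2(\mu_{T_2})$, almost every state has a smallest integer $N\ge1$ with

$$\int R_N^2\,dn^\theta_{T_2}\le\delta^2. \tag{5.3}$$

The Wasserstein space is separable. So we can partition almost all states into countably many Borel blocks of positive measure such that, on each block, $\delta$ and $N$ are constant and the laws $n^\theta_{T_2}$ have $\mathcal W_1$-diameter at most

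$$h:=\delta\min\big(1,\tau/(2N)\big).$$

Comparing means shows that the values of $s$ in a block also differ by at most $h$.

*Step 3: averaging within a block.* Fix a block $B$, and let $F$ be the distribution function of $s$ under $\nu'(\cdot\mid B)$. This law is dominated by a multiple of $\mu_{T_1}$. It therefore has no atoms, and $F(s)$ is uniform on $(0,1)$.

A plain average over $B$ would give no pointwise control of the log-contract at the left end of the block. We use weights that vanish at their left ends instead. For $k\ge0$, let $\chi_k$ be the function on $(0,1]$ that equals 1 at $2^{-k}$, vanishes at the other points $2^{-j}$, and is affine between consecutive such points. Then $\sum_k\chi_k=1$, and at most two terms are nonzero at any point. Moreover,

$$\chi_k(u)^2\int_0^1\chi_k\le3\int_0^u\chi_k. \tag{5.4}$$

Indeed, with $l=2^{-k-1}$ we have $\int_0^1\chi_k\le3l/2$. The integral $\int_0^u\chi_k$ equals $l\chi_k(u)^2/2$ up to the peak, and is at least $l/2$ after it.

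Let $\nu_k$ be the measure $\chi_k(F(s))\mathbf 1_B\,\nu'$ normalized to mass one, and let $\bar n^k=\int n^\theta d\nu_k$. By (D), $\bar n^k$ is diffusive. Let $n^{k,x}$ be its conditional flows from Lemma 8. For $\theta\in B$, set

$$\hat n^\theta=\sum_k\chi_k(F(s))\,n^{k,s}.$$

This is a diffusive flow from $s$. Since $\int n^{k,s}d\nu_k=\bar n^k$ for every $k$,

$$\int_B\hat n^\theta\,d\nu'=\int_Bn^\theta\,d\nu'. \tag{5.5}$$

*Step 4: the error is small in each state.* By Lemma 8(c), $n^{k,s}_{T_2}$ is within $\mathcal W_1$-distance $h$ of $\bar n^k_{T_2}$. By the choice of $B$, the latter is within $h$ of $n^\theta_{T_2}$. Thus

$$\mathcal W_1(\hat n^\theta_{T_2},n^\theta_{T_2})\le2h\le2\delta,\qquad\Big|\int L_N\,d(\hat n^\theta_{T_2}-n^\theta_{T_2})\Big|\le2\delta. \tag{5.6}$$

Let $r_k(x)=\int R_N\,dn^{k,x}_{T_2}$. By Lemma 8(c), $r_k$ is nonincreasing on a set of full measure. Jensen's inequality and (5.3) give, for almost every $x$,

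$$r_k(x)^2\,\nu_k(s\le x)\le\int r_k(s)^2\,d\nu_k\le\delta^2 .$$

By (5.4), $\nu_k(s\le x)\ge\chi_k(F(x))^2/3$. Hence $\chi_k(F(x))\,r_k(x)\le\sqrt3\,\delta$, and

$$0\le\int R_N\,d\hat n^\theta_{T_2}\le2\sqrt3\,\delta<4\delta .$$

Also $0\le\int R_N\,dn^\theta_{T_2}\le\delta$ by (5.3). Together with (5.6), this shows that the error $e(\theta):=\Lambda(\hat n^\theta)-\Lambda(n^\theta)$ satisfies

$$|e(\theta)|\le6\delta\le\beta(\theta)c(s)\quad\text{a.e.}$$

Summing (5.5) over the blocks gives $\int e\,d\nu'=0$.

*Step 5: exact cancellation.* Define

$$\hat m^\theta=\big[\beta p^s-(1-\beta)e(\theta)\,b\big]+(1-\beta)\hat n^\theta .$$

By (5.2), the bracket is a flow lying between $\frac12\beta p^s$ and $\frac32\beta p^s$. So $\hat m^\theta$ is a diffusive flow from $s$. Since $\Lambda(b)=1$, we have $\Lambda(\hat m^\theta)=\Lambda(m^\theta)$. The corrections integrate to zero under $\nu$, so (5.5) gives $\int\hat m^\theta d\nu=\int m^\theta d\nu$. Finally, the terminal laws are at distance at most $2\delta+6\delta\|\psi'\|_{L^1}\le\rho$. ∎

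### 5.3. Exchanging mass with the local volatility model

The conditional flows of a given model need not dominate any multiple of $p^s$. We obtain this property by an exchange that leaves every log-contract price unchanged.

Let $Y$ be a random variable with mean one, a bounded density, and compact support in $\mathbb R_{>0}$. Put $\xi_t=\sqrt{(t-T_1)/\tau}$ and

$$z^{s,Y}_t=\mathrm{Law}\big(s(1+\xi_t(Y-1))\big).$$

This is a flow from $s$, and $\Lambda(z^{s,Y})=L(s)+\mathbb E[L(Y)]$.

**Lemma 10.** *There is $\kappa_Y<\infty$ such that $z^{s,Y}\preceq\kappa_Yp^s$ for all $s>0$.*

*Proof.* Suppose $1/R\le Y\le R$. Then $\xi_t\ln Y\le\ln(1+\xi_t(Y-1))\le\xi_tR$. So both $M$ and $\Gamma$ of the flow $z^{s,Y}$ are carried by the region $|\ln(y/s)|\le R\xi_t$.

The density of $z^{s,Y}_t$ is at most $C_Y/(s\xi_t)$. The time derivative of its call function is at most $s\xi'_t\,\mathbb E[(Y-1)_+]\le s/(2\tau\xi_t)$. On the same region, (2.1) bounds the density of $p^s_t$ below by $c_R/(s\xi_t)$, and that of $\Gamma_{p^s}$ below by $c_Rs/\xi_t$. None of these constants depends on $s$. ∎

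The number $\mathbb E[L(Y)]>0$ can be made arbitrarily small by concentrating $Y$ near 1. It can be made arbitrarily large by putting half of the mass near 0. Fix a countable family of such variables for which these numbers have infimum 0 and supremum $\infty$. Take two members $Y,Y'$ with different values, and put

$$w^s=\frac{z^{s,Y'}-z^{s,Y}}{\mathbb E[L(Y')]-\mathbb E[L(Y)]}.$$

Then $\Lambda(w^s)=1$. By Lemma 10 we can fix $\gamma_0\in(0,\underline\sigma^2)$ such that

$$\pm\gamma_0\,w^s\preceq\tfrac14p^s\qquad\text{for all }s. \tag{5.7}$$

This is the constant in Theorem 5.

**Proposition 11.** *Consider a calibrated model, and let $\pi$ be its law of $(S_{T_1},V,S_{T_2})$. Let $\varepsilon\in(0,1]$ and $\gamma\in[0,\gamma_0]$. There is an Itô model, of the form described in Theorem 5, with $V\sim(1-\varepsilon)\mu_V+\varepsilon\lambda_\gamma$. Its law of $(S_{T_1},V,S_{T_2})$ is within $\mathcal W_1$-distance $\varepsilon$ of a probability measure that dominates $(1-\varepsilon)^2\pi$.*

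*Proof.* Let $\nu$ be the law of $(S_{T_1},V)$, and let $m^\theta_t=\mathrm{Law}(S_t\mid(S_{T_1},V)=\theta)$. For almost every $\theta=(s,v)$, this is a flow from $s$ with $\Lambda(m^\theta)=L(s)+v^2$. Also $\int m^\theta d\nu=\mu$. When $v=0$, strict convexity of $L$ forces $m^\theta_t=\delta_s$ for all $t$.

*Step 1: the exchange.* For $v>0$, pick the first pair $Y^-,Y^+$ of our countable family with $\mathbb E[L(Y^-)]<v^2<\mathbb E[L(Y^+)]$. Some convex combination $q^\theta$ of $p^s$, $z^{s,Y^-}$ and $z^{s,Y^+}$ gives positive weight to $p^s$ and satisfies

$$\Lambda(q^\theta)=L(s)+v^2.$$

The weights can be taken Borel in $\theta$. By Lemma 10 there is a Borel $\alpha(\theta)>0$ with $\alpha q^\theta\preceq\frac\varepsilon2p^s$. In particular $\alpha\le\varepsilon/2$. When $v=0$, set $\alpha=0$. For $u\in[-1,1]$, define

$$\tilde m^\theta=(1-\alpha)m^\theta+\alpha q^\theta,$$

$$r^{s,u}=p^s+\frac{1-\varepsilon}{\varepsilon}\int\alpha\,(m^\theta-q^\theta)\,\nu(dv\mid s)+\gamma u\,w^s .$$

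By the choice of $\alpha$ and by (5.7), $r^{s,u}\succeq\frac14p^s$. Both $\tilde m^\theta$ and $r^{s,u}$ are flows from $s$, and

$$\Lambda(\tilde m^\theta)=L(s)+v^2,\qquad\Lambda(r^{s,u})=L(s)+V_{\rm loc}(s)^2+\gamma u .$$

Now draw a state and a flow as follows.

- With probability $1-\varepsilon$, draw $\theta\sim\nu$ and take the flow $\tilde m^\theta$.
- With probability $\varepsilon$, draw $s\sim\mu_{T_1}$ and an independent uniform $u$. Take the state $(s,\sqrt{V_{\rm loc}(s)^2+\gamma u})$ and the flow $r^{s,u}$.

The exchanged terms cancel on average and $u$ is centered, so the mean flow is $\mu$.

Let $\nu_*$ be the law of the state, and let $m_*^\theta$ be the mean flow given the state. The second marginal of $\nu_*$ is $(1-\varepsilon)\mu_V+\varepsilon\lambda_\gamma$, and $\Lambda(m^\theta_*)=L(s)+v^2$. For $v>0$, the flow $m_*^\theta$ dominates a positive Borel multiple of $p^s$. For $v=0$, it is constant. Finally,

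$$\nu_*(d\theta)\,m^\theta_{*,T_2}(dy)\ge(1-\varepsilon)^2\pi(d\theta,dy).$$

*Step 2: regularization.* Apply Proposition 9 to $\nu_*$ restricted to $\{v>0\}$, with $\rho=\varepsilon$. Keep the constant flows on $\{v=0\}$. This gives flows $\hat m^\theta$ with

$$\int\hat m^\theta d\nu_*=\mu,\qquad\Lambda(\hat m^\theta)=L(s)+v^2,$$

which are diffusive for $v>0$. The joint terminal law moves by at most $\varepsilon$ in $\mathcal W_1$.

*Step 3: the process.* Let $A(t,y,\theta)$ be a jointly Borel version of $d\Gamma_{\hat m^\theta}/dM_{\hat m^\theta}$, positive for $v>0$ and zero for $v=0$. By (5.1), the measures $\hat m_t^\theta(dy)\,\nu_*(d\theta)$ on $\mathbb R^3$ solve the Fokker–Planck equation of $\frac12A\,\partial_y^2$. The total integral of $A$ is $\int y^2d(\mu_{T_2}-\mu_{T_1})<\infty$. So (SP) gives a process $(X_t,\theta)$ with these marginals and with $\theta$ constant in time. Given $\theta$, the process $X$ is constant if $v=0$. Otherwise it is a process as in Lemma 8 for the flow $\hat m^\theta$.

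Run the local volatility model until $T_1$. Draw $V$ from $\nu_*(dv\mid S_{T_1})$. Then continue $S$ with the law of $X$ given $\theta=(S_{T_1},V)$. Use the usual augmentation of the filtration generated by $S$ and, from $T_1$ on, by $V$.

The process $S$ is a positive continuous martingale with marginals $\mu_t$. It has the required Itô representation with $\hat\sigma=\sqrt A/y$, after adjoining an independent Brownian motion if necessary.

It remains to identify the VIX in this right-continuous filtration. Given $\theta$, the path after $T_1$ is independent of the path before $T_1$. By Lemma 8(b), for almost every $\theta$, the conditional expectation of a bounded function of $S_{T_2}$ given $\mathcal F_{T_1+1/n}$ converges almost surely to its integral under $\hat m^\theta_{T_2}$. Hence

$$\mathrm{Law}(S_{T_2}\mid\mathcal F_{T_1})=\hat m^\theta_{T_2}.$$

The squared VIX is therefore $\Lambda(\hat m^\theta)-L(S_{T_1})=V^2$. ∎

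### 5.4. Proofs of the main results

*Proof of Theorem 5.* Absence of arbitrage means $P_0=0$. So (i) and (ii) are equivalent by Theorem 3. Proposition 11 shows that (ii) implies (iii), with the stated form of the volatility.

Assume (iii) and fix a grid $G$. As $\varepsilon\to0$, the laws of $((S_t)_{t\in G},V)$ have a weak limit point. All the VIX laws are dominated by $\mu_V+\lambda_\gamma$, so $V^2$ is uniformly integrable and the limit belongs to $\mathcal P_G$. Under this limit, the expected payoff of each portfolio on $G$ equals its price. This rules out arbitrage. ∎

*Proof of Corollary 7.* (a) Let $\mu'=\mu_V+\eta(\mu_V-\lambda_\gamma)\in\mathcal A$ and $\varepsilon=\eta/(1+\eta)$. Then $\mu_V=(1-\varepsilon)\mu'+\varepsilon\lambda_\gamma$, and Theorem 5 applied to $\mu'$ gives a calibrated Itô model.

Next, take a calibrated model that attains $P_f$, and a model with VIX law $\mu'$. For $h\in(0,1)$, mix them at time 0 with weights proportional to $1-h$ and $h(1-\varepsilon)$. Apply Proposition 11 to this mixture with parameter $h\varepsilon$. The resulting Itô model has VIX law

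$$(1-h)\mu_V+h(1-\varepsilon)\mu'+h\varepsilon\lambda_\gamma=\mu_V .$$

As $h\to0$, its law of $(S_{T_1},V,S_{T_2})$ converges weakly to that of the optimal model. The marginals are fixed, so by (3.1) the expectations of $f$ converge to $P_f$.

(b) For small $\gamma>0$, the density $d\lambda_\gamma/d\mu_V$ exists and is bounded. Taking $h=1$ shows that $\mu_V\in\mathcal A$. So $\mu_V$ and $\lambda_\gamma$ have the same second moment, namely $\int L\,d(\mu_{T_2}-\mu_{T_1})$. The hypothesis now applies to $h=1+\eta'(1-d\lambda_\gamma/d\mu_V)$ for small $\eta'>0$. ∎

*Remark 12.* The hypotheses of Corollary 7(b) can be met. Let $\sigma_{\rm loc}\equiv\sigma$. With $\varepsilon=1$, the proof of Proposition 11 works for any centered law of $u$ on $[-1,1]$. So $\mathcal A$ contains every smile under which $V^2$ has mean $\sigma^2$ and stays within $\gamma_0$ of it. This class is closed under the perturbations in (b).

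## 6. An arbitrage-free market that requires jumps

Assertion (iii) of Theorem 5 cannot be extended to $\varepsilon=0$, even if arbitrary continuous martingales are allowed.

**Theorem 13.** *Let $\sigma>0$. There are smooth local volatilities, arbitrarily close to $\sigma$ in the uniform norm and equal to $\sigma$ outside a compact set, with the following property. For some $\mu_V\in\mathcal A$, no calibrated model has continuous paths.*

*Proof.* Let $\varphi_t$ and $C^0$ be the Black–Scholes densities and call prices for the volatility $\sigma$. Choose $y_0$ so large that $\partial_t\varphi_t>0$ on $[T_1,T_2]\times[y_0-1,y_0+1]$.

Take smooth functions $\zeta,\omega$ with values in $[0,1]$. Let $\zeta$ equal 1 on $[1,2]$ and be supported in $(0,3)$. Let $\omega$ equal 1 on $[-1,1]$ and be supported in $(-2,2)$. For small $\delta>0$, put

$$\vartheta(t)=t-(t-T_1)\,\zeta\Big(\frac{t-T_1}\delta\Big),$$

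$$C(t,K)=C^0(t,K)+\omega\Big(\frac{K-y_0}\delta\Big)\int_{y_0}^K(K-y)\big(\varphi_{\vartheta(t)}(y)-\varphi_t(y)\big)\,dy .$$

We have $|\vartheta(t)-t|\le3\delta$, and $\vartheta'$ is bounded uniformly in $\delta$. Hence $\partial_K^2(C-C^0)=O(\delta)$ and $\partial_t(C-C^0)=O(\delta^2)$. So

$$\sigma_{\rm loc}^2:=\frac{2\,\partial_tC}{K^2\,\partial_K^2C}$$

has the stated regularity, and $\partial_tC>0$. By (SP) and weak uniqueness, this local volatility generates the densities $f_t=\partial_K^2C(t,\cdot)$.

Let $\underline f=\min_{T_1\le t\le T_2}f_t$ and $\kappa=\int\underline f\in(0,1)$. Put $I=[T_1+\delta,T_1+2\delta]$ and $J=(y_0-\delta,y_0+\delta)$. On $J$ we have $f_t=\varphi_{\vartheta(t)}$. Also $\vartheta\ge T_1$ on $[T_1,T_2]$, with equality on $I$. Therefore

$$f_t=\underline f\quad\text{on }J,\qquad\text{for all }t\in I. \tag{6.1}$$

The densities $(f_t-\underline f)/(1-\kappa)$, $t\in[T_1,T_2]$, are weakly continuous and increase in convex order. By Kellerer's theorem [14], they are the marginals of a càdlàg martingale.

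Run the local volatility model until $T_1$. With conditional probability $\underline f(S_{T_1})/f_{T_1}(S_{T_1})$, keep $S$ constant afterwards. Otherwise, continue with that martingale from its current position. Let the choice be known at $T_1$. This is a model, so its VIX law $\mu_V$ belongs to $\mathcal A$, and $\mu_V(\{0\})\ge\kappa$.

Suppose that a continuous model is calibrated to $\mu_V$. On $\{V=0\}$, strict convexity of $L$ and the martingale property force $S$ to be constant on $[T_1,T_2]$. The measure $\mathbb P(S_{T_1}\in dy,\,V=0)$ is thus dominated by every $\mu_t$ with $t\in[T_1,T_2]$. So it has a density at most $\underline f$. Its mass is at least $\kappa$, so this density equals $\underline f$.

By (6.1), $\mathbb P(S_t\in J,\,V>0)=0$ for all $t\in I$. By continuity, almost every path with $V>0$ avoids the open interval $J$ throughout $I$. Hence almost no path crosses $y_0$ during $I$, and

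$$C(T_1+2\delta,y_0)=\mathbb E\big[(S_{T_1+2\delta}-y_0)\mathbf 1_{\{S_{T_1+\delta}>y_0\}}\big]=C(T_1+\delta,y_0).$$

This contradicts $\partial_tC>0$. ∎

The smile in this example has an atom at zero. The obstruction comes from the SPX maturities strictly between $T_1$ and $T_2$, which are absent from the two-maturity setting.

## 7. Extension to the multi-maturity case

Consider VIX maturities $0<T^1<\dots<T^n$, whose windows $[T^i,T^i+\tau]$ may overlap. Let Assumption 1 hold up to $T^n+\tau$. A model now has VIX values given by

$$V_i^2=\mathbb E\big[L(S_{T^i+\tau}/S_{T^i})\,\big|\,\mathcal F_{T^i}\big].$$

Portfolios may include options on each $V_i$, and a position in each log-contract taken at the start of its window.

**Theorem 14.** *(a) Given VIX smiles $\mu_{V_i}$ with finite second moments, the following are equivalent: there is no arbitrage; a calibrated model exists; there is a sequence of Itô models in which the law of each $V_i^2$ converges in $\mathcal W_1$ to its market law.*

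*(b) Fix finitely many continuous payoffs of at most quadratic growth, each written on one $V_i$, for example futures and calls. Let $\mathcal K$ be the convex set of their price vectors over all models. Every point of the relative interior of $\mathcal K$ is the price vector of an Itô model.*

*(c) If the windows have disjoint interiors and each $\mu_{V_i}$ is strictly arbitrage-free for its own window, one Itô model fits all the VIX smiles exactly.*

*Proof.* (a) The proof of Theorem 3 applies with one VIX coordinate and one log-contract term per maturity. It gives the first equivalence. The third assertion implies the first by the limiting argument in the proof of Theorem 5. It remains to approximate a given model.

List the endpoints of all windows as $t_0<\dots<t_N$. Put

$$\mathbf L=(L(S_{t_j}))_{j\le N},\qquad Z_k=\mathbb E[\mathbf L\mid\mathcal F_{t_k}],\qquad\theta_k=(S_{t_k},Z_k),$$

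and let $\nu_k$ be the law of $\theta_k$. Section 5.1 applies on each interval $[t_k,t_{k+1}]$.

Fix $k$ and $\eta>0$. We claim that there are a kernel $Q$ from $\theta=(s,z)$ to $\theta'=(s',z')$, and diffusive flows $\hat m^\theta$ from $s$ on this interval, such that:

- $\nu_kQ=\nu_{k+1}$ and $\int\hat m^\theta d\nu_k=\mu$;
- $\hat m^\theta_{t_{k+1}}$ is the law of $s'$ under $Q(\theta,\cdot)$;
- $\big\|\int z'\,Q(\theta,d\theta')-z\big\|_{L^2(\nu_k)}\le\eta$.

The conditional flows and the transition kernel of the given model have these three properties with zero error, but the flows need not be diffusive. Mix them, with weight $\varepsilon$, with the flow $p^s$ and with the kernel that draws $s'\sim p^s_{t_{k+1}}$ and then $\theta'\sim\nu_{k+1}(\cdot\mid s')$. The error is at most $2\varepsilon\|\mathbf L\|_2$, which we make smaller than $\eta/2$. Let $Q_0$ be the mixed kernel and $\Phi(\theta)=\int z'\,Q_0(\theta,d\theta')$.

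Take increasing finite partitions of the state space that generate its Borel $\sigma$-field. On a cell $B$ of positive measure, the average of the mixed flows is diffusive by (D). Give each $\theta\in B$ the conditional flow from $s$ supplied by Lemma 8. Draw $s'$ from its terminal law. Then draw $\theta'$ from its conditional law under $\nu_k\otimes Q_0$, given $s'$ and $\{\theta\in B\}$.

This preserves the average flow and the joint law of the cell and $\theta'$. So, for the $l$-th partition, the new conditional mean $\Phi_l$ of $z'$ satisfies $\|\Phi_l\|_2\le\|\mathbf L\|_2$ and has the same integral as $\Phi$ on every cell. It follows that $\Phi_l\to\Phi$ weakly in $L^2(\nu_k)$. By Mazur's lemma, some finite convex combination of the $\Phi_l$ is within $\eta/2$ of $\Phi$ in norm. The same combination of flows and kernels proves the claim.

Now run the local volatility model until $t_0$, and draw $\theta_0$ from $\nu_0$ given $S_{t_0}$. On each interval, realize the flows $\hat m^{\theta_k}$ as in Step 3 of Proposition 11. At its end, draw $\theta_{k+1}$ from $Q(\theta_k,\cdot)$ given $s'=S_{t_{k+1}}$. This is an Itô model with $\theta_k\sim\nu_k$.

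By Lemma 8(b), the law of $\theta_{k+1}$ given $\mathcal F_{t_k}$ is $Q(\theta_k,\cdot)$ in the right-continuous filtration. The $j$-th coordinate of $Z_j$ is still $L(S_{t_j})$. Summing the one-step errors gives

$$\big\|\mathbb E[L(S_{t_j})\mid\mathcal F_{t_k}]-Z_k^{(j)}\big\|_2\le N\eta\qquad(k\le j).$$

For the window $[t_k,t_j]$, the variable $Z_k^{(j)}-L(S_{t_k})$ has the law of the original squared VIX. Letting $\eta\to0$ proves (a).

(b) Let $\mathcal K'$ be the set of price vectors of Itô models. It is convex, by mixing at time 0. By (a), $\mathcal K'\subset\mathcal K\subset\overline{\mathcal K'}$. In finite dimension, a convex set and its closure have the same relative interior, so $\mathcal K'$ contains the relative interior of $\mathcal K$.

(c) The construction behind Corollary 7(a) depends on the past only through the SPX value at the start of the window. Use it on each window, and use the local volatility model between windows. ∎

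## 8. Conclusion

Under Assumption 1, Itô models that fit the entire SPX surface reach every arbitrage-free VIX smile up to an arbitrarily small, explicit admixture. They reach every strictly arbitrage-free smile exactly. Jumps can be unavoidable, but only in markets that fail this strict condition.

These are existence results. The volatility $\hat\sigma$ is only shown to be Borel, and we do not claim that it gives realistic dynamics. Two questions are left open: which of the remaining arbitrage-free smiles admit a continuous model, and whether exact calibration of full VIX smiles extends to overlapping windows.
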